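# A Short Proof That Anonymous Pricing Is Asymptotically Optimal for I.I.D. MHR Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannakopoulos, Poças and Zhu proved that, when one item is sold to $n$ bidders with i.i.d. valuations from a continuous monotone hazard rate (MHR) distribution, a single posted price approximates the optimal revenue within a factor $1+O(\ln\ln n/\ln n)$. We prove this in a few lines, from one chord inequality and a union bound. The proof needs no auxiliary lemma, no virtual valuations and no description of the optimal auction. It also gives the sharp rate $1+O(\ln\ln\ln n/\ln n)$, first obtained by Braun, Buttkus and Kesselheim.

A second short argument applies Jensen's inequality to the payment of the optimal auction. In the same i.i.d. setting, it recovers the explicit MHR bound of Giannakopoulos, Poças and Zhu and gives a bound of $4/3$, both for every $n\ge2$. Together with a tangent-line construction, it also recovers their limiting worst-case ratio for continuous $\lambda$-regular distributions, $0<\lambda\le1$.

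## 1 Introduction

A seller has one item and faces $n$ buyers, whose private valuations are drawn independently from a known continuous distribution $F$. If $F$ is regular, her expected revenue is maximized by a second-price auction with a reserve [12]. She might prefer *anonymous pricing*, which collects no bids: she announces a price and sells to anyone willing to pay it.

How much revenue does this convenience cost? The main theorem of Giannakopoulos, Poças and Zhu [10] says that for MHR distributions the relative loss vanishes as $n$ grows, uniformly in $F$. Our purpose is to give an elementary proof of that theorem. The proof is in Section 4.1 and can be read directly after the definitions.

### 1.1 Related Work

For i.i.d. regular bidders, the worst-case ratio between the optimal revenue and that of anonymous pricing is $e/(e-1)$ [5, 7]. For MHR distributions, [10] proves an explicit bound of order $1+O(\ln\ln n/\ln n)$, and a bound of $1.354$ valid for all $n$. The same paper finds the limiting worst-case ratio for the $\lambda$-regular distributions of Schweizer and Szech [14]. A different line of work fixes $F$ before letting $n$ grow [2, 6].

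The work closest to ours is that of Braun, Buttkus and Kesselheim [3], who show that the correct MHR rate is $1+\Theta(\ln\ln\ln n/\ln n)$. They use the optimal welfare as the benchmark and post the price that a buyer accepts with probability $(\ln\ln n)/n$. We keep both choices. Jin, Li and Qi [11] study finite $n$ and show that the supremum of the MHR ratio over all $n$ is about $1.27$, with an exponential-like worst case. Our constant $4/3$ is weaker than theirs.

Cai and Daskalakis [4, Theorem 8] proved earlier that a single price is nearly optimal for a unit-demand buyer facing many i.i.d. MHR items. Their Lemmas 34 and 36 use the chord inequality to compare quantiles and to control tails, as we do. Bounding an expected maximum by a threshold plus the expected excesses over it is standard in prophet inequalities [13].

### 1.2 Our Results

Throughout, there are $n\ge2$ bidders with i.i.d. continuous valuations.

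Theorem 1 is the main theorem of [10], with the sharp rate of [3]. Theorem 2 recovers the explicit MHR bound of [10] for every $n$. It also shows that, for MHR bidders, posting the optimal expected revenue as the price earns at least $3/4$ of that revenue.

Theorem 3 bounds the worst-case ratio from both sides for every $\lambda\in[0,1]$, and Theorem 4 deduces the limit found in [10] for $\lambda\in(0,1]$. Our contribution lies mainly in the proofs, which invoke no result of [3, 4, 10, 11].

#### 1.2.1 Techniques

The proof in [10] splits the optimal revenue into two terms, using a refinement of the Bulow–Klemperer theorem [9], and covers each term by a different price. This requires a bound on the monopoly quantile, a tail bound in terms of expected order statistics, and estimates of harmonic numbers.

The proof in [3], the simplest previous one that we know, uses one price. It still relies on a comparison between MHR quantiles and expected order statistics. The sharp form of that comparison, as proved in [10], uses Jensen's inequality and the expected order statistics of the exponential distribution.

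We observe that this machinery can be dropped. The chord inequality places the tail of $F$ beyond the price below an exponential function, and integrating that function finishes the proof.

For the finer bounds we do use Jensen's inequality, following [10], together with the comparison to generalized Pareto distributions from [14]. We apply it to the *payment* of the optimal auction rather than to an order statistic. This removes the two-term split and treats all $\lambda$ at once.

## 2 Model and Notation

The valuations $X_1,\dots,X_n$ are i.i.d. with a continuous cdf $F$, supported on an interval of $[0,\infty)$. In particular $F(0)=0$. We write $X_{n:n}$ and $X_{n-1:n}$ for the largest and second-largest valuation, and $H_n=\sum_{j=1}^n1/j$.

Posting a price $p$ earns
$$\mathrm{Price}(F,n,p)=p\,[1-F(p)^n],$$
and $\mathrm{Price}(F,n)$ is the supremum over $p$. Let $\mathrm{Myerson}(F,n)$ be the supremum of the expected revenue over truthful, individually rational auctions. We study
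$$\mathrm{APX}(F,n)=\frac{\mathrm{Myerson}(F,n)}{\mathrm{Price}(F,n)}.$$

By individual rationality, expected revenue is at most expected welfare, so
$$\mathrm{Myerson}(F,n)\le \mathbb E[X_{n:n}].\tag{1}$$

### 2.1 $\lambda$-Regular Distributions

The distribution $F$ is *MHR* if $\Lambda(x)=-\ln(1-F(x))$ is convex. More generally, fix $\lambda\in[0,1]$ and put
$$G(y)=1-(1+\lambda y)^{-1/\lambda}\quad(y\ge0),\qquad \Lambda=G^{-1}\circ F,$$
where $G(y)=1-e^{-y}$ if $\lambda=0$, and $\Lambda=\infty$ wherever $F=1$. Then $F$ is *$\lambda$-regular* if $\Lambda$ is convex. This is equivalent to the definition through virtual valuations [14, Proposition 1].

The case $\lambda=0$ is MHR, and $\lambda=1$ is Myerson's regularity, which contains all the other cases. We write $\mathrm{APX}(n,\lambda)$ for the supremum of $\mathrm{APX}(F,n)$ over $\lambda$-regular $F$.

Since $\Lambda(0)=0$, convexity gives the *chord inequality*
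$$\Lambda(cx)\le c\,\Lambda(x)\qquad(x\ge0,\ 0<c\le1).\tag{2}$$

Theorem 1 uses only (1) and (2). The other theorems use Myerson's theorem [12]: for i.i.d. regular bidders, $\mathrm{Myerson}(F,n)$ is the supremum over $r\ge0$ of the expected revenue of the second-price auction with reserve $r$.

## 3 Preliminaries

This section is not needed for Theorem 1. Fix $n\ge2$ and $\lambda\in[0,1]$, and let $Y_1,\dots,Y_n$ be i.i.d. from $G$, which is itself $\lambda$-regular. Define
$$\sigma=\mathbb E[Y_{n-1:n}],\qquad \tau=\mathrm{Myerson}(G,n),\qquad S(y)=1-G(y)^n,$$
and, for $u>0$,
$$P(u)=\max_{0\le y\le u}yS(y),\qquad \rho(u)=\frac{u}{P(u)}=\frac1{\max_{c\in[0,1]}cS(cu)}.$$

### 3.1 Generalized Pareto Distributions

For $\lambda=0$ it is standard that $\sigma=H_n-1$. For $\lambda>0$, integrating $(q^{-\lambda}-1)/\lambda$ against the density $n(n-1)q(1-q)^{n-2}$ of $1-G(Y_{n-1:n})$ gives
$$1+\lambda\sigma=\frac{n!\,\Gamma(2-\lambda)}{\Gamma(n+1-\lambda)}.\tag{3}$$

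**Lemma 1.** *We have $\sigma\le\tau\le\sigma+1$. If $\lambda=0$, then, with $\theta=1-1/e$,*
$$\tau=\sum_{j=1}^n\frac{1-\theta^j}{j}\qquad\text{and}\qquad \tau-\sigma\le\frac{e\,\theta^{n+1}}{n+1}.$$

*Proof.* The second-price auction with reserve $s$ earns
$$R(s)=sS(s)+\int_s^\infty\Pr[Y_{n-1:n}>y]\,dy.$$
Here $R(0)=\sigma$. Using $1-G(s)=(1+\lambda s)G'(s)$, we get
$$R'(s)=nG(s)^{n-1}\,[1-G(s)-sG'(s)]=[1-(1-\lambda)s]\,(G^n)'(s).$$
The last bracket is nonincreasing and at most $1$. Hence
$$\tau-\sigma=\mathbb E\big[\max\{0,\,1-(1-\lambda)Y_{n:n}\}\big]\in[0,1].$$
For $\lambda=0$ this equals
$$\int_0^1(1-e^{-y})^n\,dy=\int_0^\theta\frac{u^n}{1-u}\,du=\sum_{j>n}\frac{\theta^j}{j}.$$
Both remaining claims follow, since $\sum_{j\ge1}\theta^j/j=1$ and $1/(1-\theta)=e$. ∎

### 3.2 Bounds on the Optimal Revenue

**Lemma 2.** *Let $F$ be $\lambda$-regular and $M=\mathrm{Myerson}(F,n)$. Then $M$ is finite, $\Lambda(M)\le\tau$, and*
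$$\mathrm{Price}(F,n,cM)\ge cS(c\tau)\,M\qquad(0<c\le1).$$
*Consequently,*
$$\mathrm{APX}(F,n)\le\rho(\tau)\le\rho(\sigma)+\frac{\tau-\sigma}{P(\sigma)}=\frac\tau\sigma\,\rho(\sigma).\tag{4}$$

*Proof.* The variables $Y_i=\Lambda(X_i)$ are i.i.d. from $G$. Fix a reserve $r$ with $F(r)<1$, as larger reserves earn nothing. The payment in the second-price auction is
$$Z=\max\{r,X_{n-1:n}\}\cdot\mathbf 1\{X_{n:n}\ge r\}.$$
As $\Lambda$ is nondecreasing and $\Lambda(0)=0$,
$$\Lambda(Z)\le\max\{\Lambda(r),Y_{n-1:n}\}\cdot\mathbf 1\{Y_{n:n}\ge\Lambda(r)\}.$$
The right side is the payment of a second-price auction among the $Y_i$, so $\mathbb E[\Lambda(Z)]\le\tau$. Since $\Lambda$ eventually grows at least linearly, $Z$ is integrable, and Jensen's inequality gives $\Lambda(\mathbb E[Z])\le\tau$. The set $\{x\ge 0:\Lambda(x)\le\tau\}$ is compact, so it also contains $M=\sup_r\mathbb E[Z]$.

Now (2) gives $F(cM)=G(\Lambda(cM))\le G(c\tau)$, which is the claimed bound on the pricing revenue. Optimizing over $c$ and using $P(\tau)\ge P(\sigma)$ gives (4). ∎

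## 4 Bounds for MHR Distributions

### 4.1 Upper Bound

**Theorem 1.** *Consider $n\ge2$ bidders with i.i.d. valuations from a continuous MHR distribution $F$. For a real $k\in[1,n)$, let $p$ satisfy $1-F(p)=k/n$. Then*
$$\frac{\mathrm{Myerson}(F,n)}{\mathrm{Price}(F,n,p)}\le\frac{1+\ln n}{(1-e^{-k})\ln(n/k)}.$$
*In particular, uniformly in $F$,*
$$\mathrm{APX}(F,n)=1+O\!\left(\frac{\ln\ln\ln n}{\ln n}\right),\quad\text{and hence}\quad \mathrm{APX}(F,n)=1+O\!\left(\frac{\ln\ln n}{\ln n}\right).$$

*Proof.* Let $t=\Lambda(p)=\ln(n/k)$. By the chord inequality (2), $1-F(x)\le e^{-tx/p}$ for all $x\ge p$. Put $m=(p\ln n)/t\ge p$. By (1) and the union bound,
$$\mathrm{Myerson}(F,n)\le\int_0^\infty\Pr[X_{n:n}>x]\,dx\le m+\int_m^\infty ne^{-tx/p}\,dx=\frac{p\,(1+\ln n)}{t}.$$
The price $p$ earns $p\,[1-(1-k/n)^n]\ge p\,(1-e^{-k})$, and dividing gives the first claim. For $n\ge16$ take $k=\ln\ln n$. The bound becomes
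$$\frac{1+\ln n}{(1-1/\ln n)(\ln n-\ln\ln\ln n)}=1+\frac{\ln\ln\ln n+O(1)}{\ln n}.\qquad∎$$

The proof bounds the optimal welfare as well as the optimal revenue. It uses only that $\Lambda(x)/x$ is nondecreasing, so it covers all continuous distributions whose hazard rate is increasing on average [1], called quasi-MHR in [8].

### 4.2 Explicit Prices and Small Markets

For small $n$ the welfare benchmark is too generous, and we turn to Lemma 2. Its prices depend on $F$ only through the number $\mathrm{Myerson}(F,n)$. Part (b) below is the explicit bound from which [10] derives its main theorem.

**Theorem 2.** *Consider $n\ge2$ bidders with i.i.d. valuations from a continuous MHR distribution $F$.*

*(a) The price $M=\mathrm{Myerson}(F,n)$ earns at least $\frac34M$. Hence $\mathrm{APX}(F,n)\le4/3$.*

*(b) With $g_n(c)=c\,[1-(1-e^{-c(H_n-1)})^n]$,*
$$\mathrm{APX}(F,n)\le\frac1{\max_{c\in[0,1]}g_n(c)}+a_n,\qquad a_n=\frac{(e-1)^{n-1}}{e^n-(e-1)^n}.$$

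*Proof.* For (a), take $c=1$ in Lemma 2. The numerical inequality $S(\tau)\ge3/4$ is Lemma 3 in the appendix.

For (b), note that $g_n(c)=cS(c\sigma)$, so the first term is $\rho(\sigma)\ge1$. If $n=2$, then $a_2=(e-1)/(2e-1)>1/3$ and (a) suffices. If $n\ge3$, then $\sigma\ge5/6$, and taking $y=\min\{\sigma,1\}$ gives $P(\sigma)\ge\frac56(1-\theta^n)$. By Lemma 1,
$$\frac{\tau-\sigma}{P(\sigma)}\le\frac{6e\,\theta^{n+1}}{5(n+1)(1-\theta^n)}=\frac{6(e-1)^2}{5(n+1)}\,a_n<a_n.$$
Now apply (4). ∎

## 5 Bounds for $\lambda$-Regular Distributions

The upper bound (4) holds for every $\lambda$. For the lower bound we use affine images of $G$. Up to scaling, when $\lambda>0$, these are the Pareto-type instances of [10], which build on [7]. We select the instance by drawing a tangent to $1/S$.

**Theorem 3.** *For every $n\ge2$ and $\lambda\in[0,1]$,*
$$\rho(\sigma)\le\mathrm{APX}(n,\lambda)\le\rho(\tau)\le\left(1+\frac1\sigma\right)\rho(\sigma).$$

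*Proof.* The last two inequalities follow from (4) and Lemma 1. For the first, recall that $1/S$ is convex (Lemma 4 in the appendix). Let $a+by$ be its tangent at $\sigma$. Then $b>0$ and
$$(a+by)S(y)\le1\quad\text{for all }y\ge0,\qquad\text{with equality at }y=\sigma.$$

Suppose that $a\ge0$, and let the valuations be $a+bY_i$. These are $\lambda$-regular, with $\Lambda(x)=\max\{0,x-a\}/b$. By the display, no price earns more than $1$. The second-price auction without reserve earns $a+b\sigma=1/S(\sigma)\ge\rho(\sigma)$.

Suppose that $a<0$. For $y\ge\sigma$ we have
$$\frac1{S(y)}\ge a+by\ge\frac y\sigma\,(a+b\sigma)=\frac{y}{\sigma S(\sigma)},$$
so $yS(y)\le\sigma S(\sigma)$. Thus $\mathrm{Price}(G,n)=P(\sigma)$, and $\mathrm{APX}(G,n)\ge\sigma/P(\sigma)=\rho(\sigma)$. ∎

For $\lambda=0$, this shows that Theorem 2(b) is tight up to the exponentially small term $a_n$.

### 5.1 Asymptotic Analysis

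**Theorem 4.** *For each fixed $\lambda\in(0,1]$,*
$$\lim_{n\to\infty}\mathrm{APX}(n,\lambda)=\left[\sup_{0<c\le1}c\left(1-e^{-(c\,\Gamma(2-\lambda))^{-1/\lambda}}\right)\right]^{-1}.$$

*Proof.* By (3) and Stirling's formula, $\lambda\sigma\sim\Gamma(2-\lambda)\,n^\lambda$. So $\sigma\to\infty$, and by Theorem 3 it suffices to find the limit of $\rho(\sigma)$.

For $c\in(0,1]$ we have $n(1-G(c\sigma))\to(c\,\Gamma(2-\lambda))^{-1/\lambda}$, and therefore
$$S(c\sigma)\to1-e^{-(c\,\Gamma(2-\lambda))^{-1/\lambda}}.$$
This limit extends continuously to $c=0$ with value $1=S(0)$. Monotone functions that converge pointwise on $[0,1]$ to a continuous function converge uniformly. Hence $\max_c cS(c\sigma)$ converges to the stated supremum. ∎

## 6 Conclusion and Future Directions

For i.i.d. continuous MHR bidders, the asymptotic optimality of anonymous pricing follows from the chord inequality alone, at the sharp rate. Full convexity and Myerson's theorem enter only in the finer bounds, through $\Lambda(\mathrm{Myerson}(F,n))\le\mathrm{Myerson}(G,n)$.

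Theorem 3 leaves a gap for finite $n$, caused by the revenue $\tau-\sigma$ that a reserve adds. It would be interesting to close this gap by an equally short argument, and in particular to reach the constant of [11].

## A Technical Lemmas

Neither lemma is used for Theorem 1.

**Lemma 3.** *Let $\tau_n=\sum_{j=1}^n(1-\theta^j)/j$, where $\theta=1-1/e$. For all $n\ge2$, $(1-e^{-\tau_n})^n<1/4$.*

*Proof.* The case $n=2$ holds because $\tau_2=0.668\ldots<\ln2$. For $n\ge3$ we use
$$\ln\frac{x+1/2}{x-1/2}=\int_{x-1/2}^{x+1/2}\frac{dz}z\ge\frac1x\qquad(x>1/2).\tag{5}$$
Since $\tau_{n+1}-\tau_n\le1/(n+1)$, inequality (5) at $x=n+1$ shows that $e^{\tau_n}/(n+1/2)$ is nonincreasing in $n$. As $\tau_3=0.917\ldots$, this ratio is below $0.72$ for all $n\ge3$.

Hence $x=e^{\tau_n}-1/2$ satisfies $1/2<x<0.72\,n$. Applying (5) at this point gives
$$(1-e^{-\tau_n})^n\le e^{-n/x}<e^{-1/0.72}<1/4.\qquad∎$$

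The next lemma expresses the known fact that a maximum of i.i.d. regular variables is regular (see, e.g., [8]). We include a proof for completeness.

**Lemma 4.** *For $n\ge2$ and $\lambda\in[0,1]$, the function $1/S$ is convex on $[0,\infty)$ and has positive derivative on $(0,\infty)$.*

*Proof.* For $y>0$ and $u=G(y)\in(0,1)$,
$$\left(\frac1S\right)'(y)=\frac{n\,u^{n-1}}{(1+u+\dots+u^{n-1})^2}\cdot\frac{G'(y)}{(1-G(y))^2}.$$
The second factor equals $(1+\lambda y)^{1/\lambda-1}$, or $e^y$ if $\lambda=0$, so it is positive and nondecreasing. Pairing the powers $u^j$ and $u^{n-1-j}$ shows that the first factor equals
$$n\left[\sum_{j=0}^{n-1}\cosh\!\Big(\big(j-\tfrac{n-1}2\big)\ln u\Big)\right]^{-2},$$
which is positive and increasing in $u\in(0,1)$. ∎
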